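# Import-by-Query Reasoning with HT-Safe Acyclic Ontologies: A Proof by Coverings

Claude

*Autonomous unpublished manuscript*

## Abstract

An import-by-query algorithm decides whether a visible ontology is consistent with a hidden TBox that it can access only through an oracle. Cuenca Grau and Motik gave such an algorithm for hidden $\mathcal{ALCHIQ}$ TBoxes and visible ontologies that are HT-safe and acyclic. We present a short, self-contained proof of their theorem: the algorithm is correct, and it can be implemented so that each run takes at most doubly exponential time and asks at most exponentially many queries of exponential size. The derivation rules are unchanged; we add only one initial query, which is needed when the hidden TBox is unsatisfiable. The main step is an explicit product construction that combines a model of the visible ontology with a model of the hidden one. It replaces the analysis of hypertableau derivations over the hidden axioms on which the original proof rests.

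## 1. Introduction

Ontologies are often built by reusing the vocabulary of other ontologies. The owner of a TBox $\mathcal T_h$ may be willing to share a set $\Gamma$ of its symbols, but not its axioms. In the *import-by-query* framework (Cuenca Grau, Motik, & Kazakov, 2009), the owner provides an oracle that answers questions phrased in $\Gamma$. A client must then reason over the union of $\mathcal T_h$ and its own *visible* ontology using these answers alone.

The central positive result in this area is Theorem 11 of Cuenca Grau and Motik (2012). It states that a hypertableau algorithm, extended with cut rules and an ABox satisfiability oracle, solves this problem when $\mathcal T_h$ is in $\mathcal{ALCHIQ}$ and the visible ontology is *HT-safe* and *acyclic*. Both concepts and roles may be shared.

The difficult part of the theorem is completeness. The original proof splits the final ABox of a run into pieces, applies a second hypertableau algorithm to each piece and the hidden axioms, and joins the results. It then checks, rule by rule, that nothing applies to the joined ABox. This takes three notions of blocking and an adaptation of the model construction by Motik, Shearer, and Horrocks (2009).

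In this paper we argue with models instead. Our contributions are the following.

1. We show that an HT-safe ontology is consistent with $\mathcal T_h$ exactly when one of its models has a locally faithful map into a model of $\mathcal T_h$ (Lemma 2). The common model is written down directly. Completeness then follows with no calculus or normal form for $\mathcal T_h$, and with no blocking other than the algorithm's own.

2. We observe that acyclicity forbids even two consecutive successor edges that carry shared roles (Lemma 4). The bounds on time and queries follow by counting.

3. We obtain the whole theorem, for every order of rule applications (Theorem 1). As published, it overlooks a degenerate case in which $\mathcal T_h$ is unsatisfiable; one initial query repairs this.

No lemma of the earlier papers is assumed, and neither is the correctness of the standard hypertableau calculus.

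## 2. Preliminaries

In this section we fix our notation for description logics and rules.

### 2.1 Description Logics

A *role* is an atomic role $R$ or its inverse $R^-$; the atom $R^-(s,t)$ stands for $R(t,s)$. The $\mathcal{ALCHIQ}$ *concepts* are built from $\top$ and atomic concepts using $\neg C$, $C\sqcap D$, and ${\ge}n\,S.C$ for a role $S$. A *literal concept* is an atomic concept or its negation. A *TBox* is a finite set of concept inclusions and role inclusions.

An *ABox* is a finite set of assertions $C(s)$, $R(s,t)$, $\neg R(s,t)$, $s\approx t$, and $s\not\approx t$, where the last two are read symmetrically. It is *normalized* if all its concepts are literal and it contains no equalities. Its *connected components* are obtained by linking individuals that occur in the same assertion. The semantics is the usual one, without the unique name assumption. Taking disjoint unions of interpretations does not change which concepts an element satisfies, so a disjoint union of models of a TBox is again a model.

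A *signature* $\Gamma$ is a finite set of atomic concepts and roles, and $\mathsf{sig}(\cdot)$ denotes the signature of an expression. A *$\Gamma$-role* is $R$ or $R^-$ with $R\in\Gamma$. In an ABox or an interpretation, $s$ and $t$ are *$\Gamma$-neighbors* if $S(s,t)$ is asserted or holds, respectively, for some $\Gamma$-role $S$. This relation is symmetric, and $s=t$ is allowed.

### 2.2 HT-Rules

An *HT-rule* is a universally quantified implication

$$U_1\wedge\dots\wedge U_m\to V_1\vee\dots\vee V_k$$

over a center variable $x$ and branch variables $y_i$. Body atoms have the form $A(x)$, $A(y_i)$, or $S(x,y_i)$, with $A$ atomic and $S$ a role. Head atoms have one of these forms, or the form $y_i\approx y_j$, or the form ${\ge}n\,S.C(x)$ with $C$ literal. Each $y_i$ must occur in a role atom of the body.

### 2.3 Modularity

A set of rules is *semantically modular* w.r.t. $\Gamma$ if every interpretation of $\Gamma$ can be expanded, on the same domain, to a model of the rules.

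## 3. Import-by-Query in $\mathcal{ALCHIQ}$

We now recall the setting and the algorithm of Cuenca Grau and Motik (2012). An *input* is a triple $\langle\Gamma,\mathcal R_v\cup\mathcal A_v,\mathcal T_h\rangle$, where $\mathcal R_v$ is a finite set of HT-rules, $\mathcal A_v$ is a normalized ABox, $\mathcal T_h$ is an $\mathcal{ALCHIQ}$ TBox, and

$$\mathsf{sig}(\mathcal R_v\cup\mathcal A_v)\cap\mathsf{sig}(\mathcal T_h)\subseteq\Gamma .$$

The algorithm cannot read $\mathcal T_h$. It can submit a connected ABox $\mathcal B$ over $\Gamma$ to an *ABox satisfiability oracle*, which reports whether $\mathcal T_h\cup\mathcal B$ is satisfiable. We write $N=|\mathcal R_v\cup\mathcal A_v|+|\Gamma|$ for the size of the visible input. Numbers may be coded in binary.

### 3.1 HT-Safety

**Definition 1.** An atomic concept outside $\Gamma$ is *safe* if it occurs in a body of a rule of $\mathcal R_v$ together with a $\Gamma$-role. The *reduct* of $\mathcal R_v$ results from deleting all rules with a safe concept in the body, and then all head atoms that mention a safe concept. The set $\mathcal R_v$ is *HT-safe* w.r.t. $\Gamma$ if

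- (S1) its reduct is semantically modular w.r.t. $\Gamma$, and
- (S2) every body that contains $S(x,y_i)$ with $S$ a $\Gamma$-role also contains $A(x)$ and $B(y_i)$ for some safe $A$ and $B$.

The following observation is Proposition 3 of Cuenca Grau and Motik (2012).

**Lemma 1.** *If $\mathcal R_v$ is HT-safe w.r.t. $\Gamma$, then every interpretation of $\Gamma$ expands to a model of $\mathcal R_v$ in which all safe concepts are empty.*

*Proof.* Expand the interpretation to a model of the reduct by (S1). The reduct mentions no safe concept, so we can make these concepts empty. Each rule of $\mathcal R_v$ either has a safe concept in its body or is implied by a rule of the reduct. □

### 3.2 Acyclicity

**Definition 2.** Take fresh binary predicates $\mathit{Succ}$ and $\mathit{Desc}$, and a fresh constant $v_C$ for each literal concept $C$ over $\mathsf{sig}(\mathcal R_v\cup\mathcal A_v)$. Let $\alpha^*=\top$ if $\alpha$ is $\bot$, a negated atom, or an inequality; let

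$$({\ge}n\,S.C(z))^*=S(z,v_C)\wedge C(v_C)^*\wedge \mathit{Succ}(z,v_C);$$

and let $\alpha^*=\alpha$ for all other atoms. The theory $\mathsf D$, in first-order logic with equality, consists of the following formulas. Here $A$ and $R$ range over the atomic concepts and roles of $\Gamma$, and $S,S'$ range over $\Gamma$-roles.

- (D1) $\alpha^*$ for each $\alpha\in\mathcal A_v$.
- (D2) $U_1\wedge\dots\wedge U_m\to V_j^*$ for each rule of $\mathcal R_v$ and each of its head atoms $V_j$.
- (D3) $A(a)$ for each individual $a$ of $\mathcal A_v$, and $\mathit{Succ}(z,z')\to A(z')$.
- (D4) $S(z,z')\to R(z,z')$.
- (D5) $S(z,z_1)\wedge S'(z,z_2)\to z_1\approx z_2$.
- (D6) $\mathit{Succ}(z,z')\wedge R(z,z')\to\mathit{Desc}(z,z')$, and transitivity of $\mathit{Desc}$.

We call $\mathcal R_v\cup\mathcal A_v$ *acyclic* w.r.t. $\Gamma$ if $\mathsf D$ entails no atom $\mathit{Desc}(v_C,v_C)$.

The original definition also puts the inequalities and negated role assertions of $\mathcal A_v$ into $\mathsf D$. Omitting them can only enlarge the class of acyclic inputs.

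### 3.3 The Algorithm

**Definition 3.** ***Individuals.*** The individuals of $\mathcal A_v$ are *named*. Every individual $s$ has *unnamed successors* $s.1,s.2,\dots$, whose *predecessor* is $s$. Ancestors and descendants are defined accordingly. To *merge* $w$ into $z$ is to delete all assertions that mention a proper descendant of $w$, and then to replace $w$ by $z$.

***Blocking.*** In an ABox $\mathcal A$, let $\mathcal L(s)$ be the set of atomic concepts asserted for $s$, and $\mathcal L(s,t)$ the set of atomic roles asserted for $\langle s,t\rangle$. An unnamed $s$ with predecessor $s'$ has the *profile*

$$\langle\mathcal L(s),\ \mathcal L(s'),\ \mathcal L(s,s'),\ \mathcal L(s',s)\rangle ,$$

and it is *blocking-relevant* if it is not a $\Gamma$-neighbor of $s'$. Fix a strict order $\prec$ in which ancestors precede their descendants. By induction on $\prec$, an individual $s$ of $\mathcal A$ is

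- *directly blocked* by $t$ if $t\prec s$, $t$ is not blocked, and $s$ and $t$ are blocking-relevant and have the same profile;
- *indirectly blocked* if its predecessor is blocked;
- *blocked* if it is directly or indirectly blocked.

We call an individual of $\mathcal A$ *active* if it is not indirectly blocked. The ABox $\mathcal A_\Gamma$ consists of the assertions of $\mathcal A$, including equalities and inequalities, that mention only active individuals and symbols of $\Gamma$.

***Runs.*** The *$\Omega^{\mathsf a}$-algorithm* first submits $\{a\approx a\}$ to the oracle, and it rejects if the answer is negative. It then starts from $\mathcal A_v$ and applies the rules of Table 1. It rejects when $\bot$ is derived, and otherwise accepts when no rule applies. An arbitrary *strategy* selects the next rule application. The alternatives in the Hyp- and cut rules are chosen nondeterministically.

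**Table 1: Derivation Rules**

| Rule | Condition | Action |
|---|---|---|
| Hyp | A map $\sigma$ from the variables of a rule of $\mathcal R_v$ to active individuals sends all body atoms, and no head atom, into $\mathcal A$. | Add some $\sigma(V_j)$, or $\bot$ if the head is empty. |
| $\ge$ | ${\ge}n\,S.C(s)\in\mathcal A$, $s$ is not blocked, and there are no *witnesses* $u_1,\dots,u_n$ with all of $S(s,u_i)$, $C(u_i)$, and $u_i\not\approx u_j$ ($i<j$) in $\mathcal A$. | Add these assertions for $n$ successors of $s$ not used before. |
| $\approx$ | $s\approx t\in\mathcal A$ for distinct active $s,t$. | Merge $s$ into $t$ if $t$ is named or an ancestor of $s$; otherwise merge $t$ into $s$. |
| $\bot$ | $\mathcal A$ contains $s\not\approx s$, or an atomic concept or role assertion and its negation, on active individuals. | Add $\bot$. |
| Cut | Neither $\alpha$ nor its negation is in $\mathcal A$, where $\alpha$ is (i) $A(s)$ with $A\in\Gamma$, (ii) $R(s,t)$ with $R\in\Gamma$ and $s,t$ $\Gamma$-neighbors, or (iii) $s\approx t$ with $s,t$ both $\Gamma$-neighbors of some $u$. All of $s,t,u$ are active. | Add $\alpha$ or its negation. |
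| $\Omega^{\mathsf a}$ | The oracle answers negatively on a connected component of $\mathcal A_\Gamma$. | Add $\bot$. |

Table 1 lists the four original cut rules in one row. The only addition to the algorithm is the initial query, which tests whether $\mathcal T_h$ is satisfiable. Without it, the input with $\Gamma=\mathcal R_v=\emptyset$, $\mathcal A_v=\{A(a)\}$, and $\mathcal T_h=\{\top\sqsubseteq\neg\top\}$ would be accepted, because $\mathcal A_\Gamma$ is empty.

**Theorem 1.** *Consider the inputs in which $\mathcal R_v$ is HT-safe and $\mathcal R_v\cup\mathcal A_v$ is acyclic w.r.t. $\Gamma$.*

1. *For every order $\prec$ and every strategy, all runs of the $\Omega^{\mathsf a}$-algorithm are finite, and some run accepts if and only if $\mathcal R_v\cup\mathcal A_v\cup\mathcal T_h$ is satisfiable.*
2. *The algorithm can be implemented so that each run takes time $2^{2^{O(N)}}$ and asks $2^{O(N)}$ queries, each of size $2^{O(N)}$.*

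Appendix A contains the proof; the idea behind completeness is as follows. The final ABox of an accepting run unravels to a model of $\mathcal R_v\cup\mathcal A_v$. The oracle guarantees a model of $\mathcal T_h\cup\mathcal A_\Gamma$. The three kinds of cut ensure that the natural map from the first model to the second has three properties. We show next that these properties suffice.

## 4. Combining a Visible and a Hidden Model

**Definition 4.** A *$\Gamma$-immersion* of an interpretation $M$ into an interpretation $I$ is a map $g:\Delta^M\to\Delta^I$ such that

- (i) $p\in A^M$ iff $g(p)\in A^I$, for all $A\in\Gamma$ and all $p$;
- (ii) $\langle p,q\rangle\in R^M$ iff $\langle g(p),g(q)\rangle\in R^I$, for all $R\in\Gamma$ and all $\Gamma$-neighbors $p,q$ in $M$;
- (iii) for each $p$, the map $g$ is injective on the $\Gamma$-neighbors of $p$.

**Lemma 2** (Combination)**.** *For an input in which $\mathcal R_v$ is HT-safe w.r.t. $\Gamma$, the set $\mathcal R_v\cup\mathcal A_v\cup\mathcal T_h$ is satisfiable if and only if some model $M$ of $\mathcal R_v\cup\mathcal A_v$ has a $\Gamma$-immersion $g$ into some model $I$ of $\mathcal T_h$.*

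*Proof.* For the "only if" direction, take the identity on a common model. For the converse, we construct a common model $J$ with domain

$$\Delta^J=\Delta^I\times F,\qquad\text{where } F=\Delta^M\times\{0,1\}.$$

For $d,e\in\Delta^I$, call $p$ and $q$ *$\{d,e\}$-partners* if they are $\Gamma$-neighbors in $M$ and $\{g(p),g(q)\}=\{d,e\}$. This relation is symmetric. Given $p$, the equation determines $g(q)$, so by (iii) $p$ has at most one $\{d,e\}$-partner. Hence

$$\pi_{de}(p,i)=\begin{cases}(q,i)&\text{if $q$ is the $\{d,e\}$-partner of $p$,}\\ (p,1-i)&\text{if $p$ has no $\{d,e\}$-partner}\end{cases}$$

defines an involution of $F$, and $\pi_{de}=\pi_{ed}$. For the symbols of $\Gamma\cup\mathsf{sig}(\mathcal T_h)$, set

$$A^J=A^I\times F,\qquad R^J=\{\langle(d,\xi),(e,\pi_{de}(\xi))\rangle\mid\langle d,e\rangle\in R^I,\ \xi\in F\}.\tag{1}$$

*The hidden axioms.* Since $\pi_{ed}=\pi_{de}^{-1}$, the formula for $R^J$ also holds for inverse roles. Role inclusions therefore pass from $I$ to $J$. Moreover, for each role $S$, the first projection maps the $S$-successors of $(d,\xi)$ bijectively onto those of $d$. Induction on concepts gives $C^J=C^I\times F$ for every concept $C$ of $\mathcal T_h$. Thus $J\models\mathcal T_h$.

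*The copy of $M$.* Identify $p\in\Delta^M$ with $(g(p),(p,0))$. Call these elements *old* and all others *new*. By (1), for $R\in\Gamma$ and old $p,q$, we have $\langle p,q\rangle\in R^J$ exactly when

$$\langle g(p),g(q)\rangle\in R^I\quad\text{and}\quad\pi_{g(p)g(q)}(p,0)=(q,0).$$

The second condition says that $p$ and $q$ are $\Gamma$-neighbors in $M$. By (ii), the two conditions together are equivalent to $\langle p,q\rangle\in R^M$. With (i), this shows that $J$ and $M$ interpret $\Gamma$ identically on the old elements.

*The visible axioms.* Restrict $J$ to $\Gamma$ and to the new elements. By Lemma 1, the result expands to a model $M'$ of $\mathcal R_v$ with empty safe concepts. Put $X^J=X^M\cup X^{M'}$ for each $X\in\mathsf{sig}(\mathcal R_v\cup\mathcal A_v)\setminus\Gamma$; no such symbol occurs in $\mathcal T_h$. Interpret individuals as in $M$. On the visible signature, $J$ now consists of $M$, $M'$, and some edges between the two that carry only $\Gamma$-roles. As $\mathcal A_v$ is normalized, $J\models\mathcal A_v$.

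Suppose that an assignment satisfies the body of a rule of $\mathcal R_v$ in $J$. By (S2), both arguments of a body atom with a $\Gamma$-role belong to safe concepts, so both are old. Hence no body atom is matched to an edge between $M$ and $M'$. Every $y_i$ is linked to $x$ in the body, so the assignment lies entirely in $M$ or entirely in $M'$. Some head atom is true there. It remains true in $J$, because further elements and edges cannot falsify an at-least restriction on a literal concept. Thus $J\models\mathcal R_v$. □

An example shows the purpose of the factor $\{0,1\}$. Let $\Gamma=\{R\}$, $\mathcal T_h=\{\top\sqsubseteq{\ge}1\,R.\top\}$, and $\mathcal A_v=\{A(a)\}$, and let the only rule be $A(x)\wedge R(x,y)\wedge A(y)\to\bot$. Take for $M$ a point without edges and for $I$ a point with an $R$-loop. Copying the loop onto $a$ would violate the rule. The construction instead lifts the loop to a cycle through $a$ and one new element, at which $A$ is false.

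## 5. Related Work

Import-by-query was introduced by Cuenca Grau et al. (2009) and developed by Cuenca Grau and Motik (2010, 2012), building on work on modular reuse (Cuenca Grau, Horrocks, Kazakov, & Sattler, 2008). The definitions, the algorithm, and the theorem of Section 3 are due to Cuenca Grau and Motik. We also keep two ideas from their proof: making safe concepts empty on the elements contributed by the hidden ontology, and mapping runs into $\mathsf D$. Our Lemma 4 uses their mapping but reaches a sharper conclusion, since they bound chains of shared roles only by the number of constants $v_C$.

Bonatti, Ioffredo, Petrova, and Sauro (2020) consider the case in which only concept names are shared and the visible TBox is local. They point out that the completeness argument of Cuenca Grau et al. (2009) then needs only closure of the hidden models under disjoint unions. Lemma 2 provides a semantic argument for shared roles, where inverses and counting must also be respected.

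Our treatment of merging, the counting argument for termination, and the unraveling of a blocked ABox follow standard tableau techniques (Horrocks, Sattler, & Tobies, 2000; Motik et al., 2009). We prove what we need of them and apply them to the visible rules only.

The construction in Lemma 2 adapts ideas from the theory of graph coverings. Formula (1) describes a covering by permutations of its fibers, as in the work of Gross and Tucker (1977). Extending an immersion to a covering is a method of Stallings (1983), and doing so on a product of vertex sets resembles the canonical completion of Haglund and Wise (2008). The preservation of concepts is a variant of the invariance of graded modal logic under counting bisimulations (de Rijke, 2000). We know of no earlier use of coverings for import-by-query.

## 6. Conclusion

We have reproved the import-by-query theorem for HT-safe acyclic ontologies and hidden $\mathcal{ALCHIQ}$ TBoxes. Each ingredient has one task in the proof. Acyclicity gives termination, the cuts produce an immersion, and HT-safety keeps the visible rules true when the immersion is extended to a covering. The hidden TBox enters only through closure of its models under disjoint unions and the construction (1), so it would be natural to try the same argument on other hidden languages.

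## Appendix A. Proof of Theorem 1

Fix an input as in Theorem 1. Call two individuals *adjacent* if both are named (possibly equal) or one is a successor of the other. This notion does not depend on an ABox.

**Lemma 3.** *Every ABox $\mathcal A$ of a run has the following properties.*

1. *If $R(s,t)\in\mathcal A$, then $s$ and $t$ are adjacent.*
2. *If $s\approx t\in\mathcal A$, then $s$ and $t$ are adjacent to a common individual.*
3. *Each unnamed individual of $\mathcal A$ occurs in a role assertion with its predecessor.*

*Proof.* The properties hold for $\mathcal A_v$. The $\ge$-rule links new individuals to their predecessor. The Hyp- and cut rules add role atoms only between individuals already linked by one, and equalities only between individuals so linked to a common individual.

It remains to consider a merge of $w$ into $z$. By property 2, both are adjacent to some $u$. If $w$ is named, so is $z$. If $w$ is unnamed, then $u$ is its predecessor: otherwise $z$ would be a descendant of $w$, and the $\approx$-rule never merges in that direction. In both cases, every individual adjacent to $w$, other than a successor of $w$, is adjacent to $z$. So the replacement of $w$ by $z$ preserves adjacency outside the proper descendants of $w$.

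This proves properties 1 and 2, except for an equality whose common individual is a proper descendant of $w$. Such an equality survives only if it is $w\approx w$, and then it becomes $z\approx z$, which satisfies property 2. Finally, an unnamed individual that survives the merge keeps its predecessor and the assertion linking them. □

### A.1 Termination

**Lemma 4.** *In every ABox $\mathcal A$ of a run, if $t$ is unnamed and $u$ is a successor of $t$, then $t$ or $u$ is blocking-relevant.*

*Proof.* Let $\mu$ fix the named individuals and send each individual created for a concept ${\ge}n\,S.C$ to $v_C$. We claim that $\mathsf D$ entails $\mu(\alpha)^*$ for all $\alpha\in\mathcal A$, as well as $\mathit{Succ}(\mu(s),\mu(s.i))$ for all $s.i$ in $\mathcal A$.

The claim holds initially by (D1). The Hyp-rule preserves it by (D2), and the cuts (i), (ii), and (iii) do so by (D3), (D4), and (D5), respectively. For the $\ge$-rule, the required facts are the conjuncts of $({\ge}n\,S.C(\mu(s)))^*$. A merge of $w$ into $z$ preserves the claim because $\mathsf D\models\mu(w)\approx\mu(z)$.

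Let $s$ be the predecessor of $t$, and suppose that both $s$ and $u$ are $\Gamma$-neighbors of $t$. Then $\mathsf D$ entails $\mathit{Desc}(\mu(s),\mu(u))$ by (D4) and (D6), and $\mu(s)\approx\mu(u)$ by (D5). It therefore entails $\mathit{Desc}(\mu(u),\mu(u))$, contrary to acyclicity. □

Let $b$ be the sum of the numbers $n$ over the concepts ${\ge}n\,S.C$ of $\mathcal R_v$. Then $b\le N2^N\le4^N$. There are also at most $4^N$ profiles.

**Lemma 5** (Termination)**.** *A run creates at most $b$ successors of each individual. It uses $2^{2^{O(N)}}$ individuals and has $2^{2^{O(N)}}$ steps.*

*Proof.* Once the $\ge$-rule has been applied to ${\ge}n\,S.C(s)$, this assertion has witnesses for as long as $s$ is present. Indeed, witnesses are adjacent to $s$, so a merge that does not remove $s$ can only rename them. A removed individual never returns. This proves the first claim.

Consider an unblocked individual at depth $k$ below a named one. The $k$ unnamed individuals on the path to it are unblocked and ordered by $\prec$. By Lemma 4, at least $\lfloor k/2\rfloor$ of them are blocking-relevant, and these must have distinct profiles. Hence $k\le2\cdot4^N+1$. Only unblocked individuals receive successors, so the run uses at most

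$$K=N(b+1)^{2\cdot4^N+2}=2^{2^{O(N)}}$$

individuals. Each merge removes one of them, so there are at most $K$ merges. Every other step adds an assertion, so at most $O(NK^2)$ such steps occur in a row. □

### A.2 Soundness

**Lemma 6** (Soundness)**.** *If $\mathcal R_v\cup\mathcal A_v\cup\mathcal T_h$ is satisfiable, then every strategy has an accepting run.*

*Proof.* The initial query succeeds. Suppose that the current ABox has a common model with $\mathcal R_v\cup\mathcal T_h$. Then no rule can derive $\bot$. For the Hyp- and cut rules, choose an alternative that is true in the model. For the $\ge$-rule, interpret the new individuals as $n$ distinct elements that witness the restriction. A merge only deletes assertions and replaces an individual by an equal one. In each case the next ABox again has a common model with $\mathcal R_v\cup\mathcal T_h$. The resulting run is finite by Lemma 5, so it accepts. □

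### A.3 Completeness

**Lemma 7** (Completeness)**.** *If some run accepts, then $\mathcal R_v\cup\mathcal A_v\cup\mathcal T_h$ is satisfiable.*

*Proof.* By the initial query, $\mathcal T_h$ has a model. If $\mathcal A_v$ is empty, Lemma 1 expands this model to one of $\mathcal R_v$, and we are done. Otherwise, let $\mathcal A$ be the final ABox of the run; no rule applies to it. We construct $M$, $I$, and $g$ as required by Lemma 2.

*The ABox as an interpretation.* Let $H$ have the active individuals as its domain, with atomic concepts and roles as asserted in $\mathcal A$. Since the $\bot$- and $\approx$-rules do not apply, $H$ also satisfies the negated atoms, equalities, and inequalities of $\mathcal A$ on active individuals. All individuals of $\mathcal A$ adjacent to an unblocked one are active. Since the $\ge$-rule does not apply, $H$ thus satisfies each ${\ge}n\,S.C(s)\in\mathcal A$ with $s$ unblocked. Since the Hyp-rule does not apply, we obtain:

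$$H\text{ satisfies each rule of }\mathcal R_v\text{ whenever }x\text{ is assigned an unblocked individual.}\tag{2}$$

*The model $M$.* For active $s$, let $\hat s=s$ if $s$ is unblocked; otherwise, let $\hat s$ be a fixed individual that directly blocks $s$. The elements of $M$ are the *paths* $p=\langle s_0,\dots,s_k\rangle$ of individuals of $\mathcal A$ in which $s_0$ is named and each $s_{i+1}$ is a successor of $\hat s_i$. Put $h(p)=\hat s_k$, which is unblocked. We identify $\langle a\rangle$ with $a$, and write $p\cdot s$ for $p$ extended by $s$.

A path $p$ belongs to the same atomic concepts as $h(p)$ does in $H$. Roles hold between named individuals as in $H$. They hold between $p$ and $p\cdot s$, in both directions, as between $h(p)$ and $s$ in $H$. There are no other edges.

Call two paths adjacent if both are named or one extends the other by one step. For $q$ adjacent to $p$, define

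$$f_p(q)=\begin{cases}q&\text{if $p$ and $q$ are named,}\\ s&\text{if }q=p\cdot s,\\ \text{the predecessor of }h(p)&\text{if }p=q\cdot s.\end{cases}$$

This is a bijection onto the individuals of $\mathcal A$ adjacent to $h(p)$. For all atomic concepts $A$ and roles $S$,

$$q\in A^M\iff f_p(q)\in A^H,\qquad\langle p,q\rangle\in S^M\iff\langle h(p),f_p(q)\rangle\in S^H.\tag{3}$$

In the first case, (3) is the definition of $M$. In the second it also uses $\mathcal L(s)=\mathcal L(\hat s)$. In the third, $h(q)$ is the predecessor of $s$, and $s$ has the same profile as $\hat s=h(p)$.

Let $\sigma$ satisfy the body of a rule in $M$, and let $p=\sigma(x)$. Each $\sigma(y_i)$ is adjacent to $p$, so we can form the assignment $x\mapsto h(p)$, $y_i\mapsto f_p(\sigma(y_i))$ in $H$. Edges of $M$ and $H$ join only adjacent elements, and $f_p$ is a bijection satisfying (3). The two assignments therefore give the same truth value to each atom of the rule, including equalities and at-least restrictions. By (2), $M\models\mathcal R_v$.

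Merges replace named individuals by named ones and never delete an assertion that mentions only named individuals. Interpreting each individual of $\mathcal A_v$ by its final replacement thus gives $M\models\mathcal A_v$.

*The immersion.* We first note that

$$f_p(q)=h(q)\quad\text{whenever $p$ and $q$ are $\Gamma$-neighbors in $M$.}\tag{4}$$

This is clear if both are named. Otherwise the two paths are $r$ and $r\cdot s$, where $s$ is a $\Gamma$-neighbor of its predecessor $h(r)$. Then $s$ is not blocking-relevant, so $h(r\cdot s)=\hat s=s$, which gives (4) in both directions.

Since the $\Omega^{\mathsf a}$-rule does not apply, each component of $\mathcal A_\Gamma$ has a common model with $\mathcal T_h$. Let $I$ be the disjoint union of these models, or any model of $\mathcal T_h$ if $\mathcal A_\Gamma$ is empty. Interpret the individuals absent from $\mathcal A_\Gamma$ arbitrarily, and set $g(p)=h(p)^I$.

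For each atom $\alpha$ eligible for a cut, $\mathcal A_\Gamma$ contains $\alpha$ or its negation. Hence $\alpha$ has the same truth value in $H$ and in $I$. For the cuts (i), (ii), and (iii), this says precisely that $s\mapsto s^I$ has properties (i), (ii), and (iii) of a $\Gamma$-immersion of $H$ into $I$. The map $h$ preserves concept labels. By (3) and (4), it also sends the $\Gamma$-neighbors of each $p$ injectively to $\Gamma$-neighbors of $h(p)$, with the same role labels. The composite $g$ is therefore a $\Gamma$-immersion of $M$ into $I$, and Lemma 2 applies. □

### A.4 Complexity

Lemmas 5, 6, and 7 prove the first part of Theorem 1. For the second part, let $\prec$ order individuals by depth and then lexicographically, and try the $\Omega^{\mathsf a}$-rule only when no other rule applies. After the initial query, a run then consults the oracle about at most one ABox $\mathcal A$, since it halts whatever the answers are.

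Call an individual of $\mathcal A$ an *anchor* if it is named, or both unblocked and blocking-relevant. As $\prec$ is total, unnamed anchors have distinct profiles, so there are at most $N+4^N$ anchors. By Lemma 4, each unblocked individual is an anchor or a successor of one. Each active individual thus lies at most two levels below an anchor. By Lemma 5, there are at most

$$(N+4^N)(b+1)^2=2^{O(N)}$$

active individuals. So $\mathcal A_\Gamma$ has size $2^{O(N)}$, which bounds both the number and the size of its components.

Finally, an applicable rule can be found by searching through tuples of at most $2^N$ individuals. With $K$ as in Lemma 5, this takes time $K^{O(2^N)}=2^{2^{O(N)}}$ per step, and there are $2^{2^{O(N)}}$ steps. This completes the proof of Theorem 1. □

**Remark.** Theorem 1 counts queries per run, as it does time. If numbers are coded in unary, one can also keep the number of distinct queries in *all runs together* exponential. Partition the active individuals into the classes connected by $\Gamma$-roles, and query the nonempty restrictions of $\mathcal A_\Gamma$ to these classes. This test is equivalent to the original one: the assertions across classes are inequalities and negated role atoms, which hold in a disjoint union. By Lemma 4, a class consists of some named individuals, or one unnamed individual, together with some of their successors. Since now $b\le N$, each query has polynomial size after renaming, so only $2^{\mathrm{poly}(N)}$ queries are possible.

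With binary numbers, the algorithm does not satisfy this stronger bound. Take $\mathcal A_v=\{A(a)\}$, the rule $A(x)\to{\ge}2^k\,R.B(x)$, $\Gamma=\{R,C_1,\dots,C_k\}$, and $\mathcal T_h=\emptyset$. Every nonempty set of the $2^k$ possible $\Gamma$-labels is realized by the successors of $a$ in some accepting run, and is then submitted to the oracle.
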